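\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{Comparison of Time Scales for Higher-Order\\
Infinite Horizon Variational Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when one time scale gives at least as high an optimal value
as another in all shifted infinite horizon variational problems, of all
orders, whose Lagrangian is autonomous, concave and strictly maximal at the
origin. This happens if and only if the exponential functions of the first
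time scale are mixtures of those of the second. The resulting partial order
has continuous time as its least element, and it is exactly reversed for
problems without shifts. For nondecreasing graininess we reduce it to a count
of gaps. Uniform lattices are then ordered by their step, while two geometric
lattices are comparable only under an arithmetic condition. First-order
problems suffice to decide the comparison when both jump operators are affine.
For general time scales no finite order suffices.
\end{abstract}

\section{Introduction}

We study how the optimal value of an infinite horizon variational problem
depends on the time scale on which it is posed. In economic models, the time
scale is the set of dates at which an agent can act \cite{Atici}. An autonomous
Lagrangian makes sense on many such sets, and one may ask which of them the
agent should prefer. Can one time scale be better than another, whatever the
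concave objective and the initial state?

The problems we consider are those of Martins and Torres \cite{MT}, who obtain
Euler--Lagrange and transversality conditions for weak maximizers in the sense
of Brock \cite{Brock}; see also \cite{MMT,MTq}. Their Lagrangians depend on
higher-order delta derivatives composed with powers of the forward jump
operator. For order two or more this operator is assumed to be affine, as in
\cite{FT}, which covers the real line, the uniform lattices and the geometric
lattices of quantum calculus. Higher-order problems without shifts are treated
in \cite{FMT}. In all these works the time scale is fixed. Particular finite
horizon models have been examined for several steps or discretizations
\cite{DMT,DT}, but we know of no earlier criterion that ranks two time scales
for a whole class of problems.

Our aim is to give such a criterion for autonomous concave Lagrangians with a
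strict maximum at the origin. For order two or more, we first normalize the
variables and initial data so that the same problem can be posed on every time
scale (Remark~\ref{rem:MT}). The main result, Theorem~\ref{thm:main},
characterizes the comparison for arbitrary unbounded time scales.
Theorem~\ref{thm:gaps} makes it explicit when the graininess is nondecreasing,
and Theorem~\ref{thm:affine} classifies the affine time scales of \cite{MT}.
The answer is not given by inclusion. For example, deleting every second date
from $q^{\NN_0}$ never lowers the value if $q$ is the golden ratio, but lowers
it for some Lagrangian if $q=2$. Theorem~\ref{thm:order} shows that, for general
time scales, problems of arbitrarily high order are needed.

Some of our tools are classical. The equivalence between inequalities for all
convex criteria and the existence of a Markov kernel is modelled on Blackwell's
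comparison of experiments \cite{Blackwell}. It is well known that averaging at
exponentially spaced random times turns derivatives into backward differences
\cite{Feller,Carr,Lizama}, and this is the reason why continuous time is
extremal. Mixtures of convolutions of exponential laws have been studied in the
theory of phase-type distributions \cite{Cumani,OC}. The sufficiency part of
Theorem~\ref{thm:gaps} adapts Cumani's reduction to ordered rates.

Section~\ref{sec:prelim} fixes the notation and the class of problems. The four
theorems are stated in Section~\ref{sec:main}. They are proved in
Sections~\ref{sec:p1}--\ref{sec:p3}, after the lemmas of
Section~\ref{sec:lemmas}, and some consequences follow in Section~\ref{sec:cor}.
Section~\ref{sec:ex} contains two examples and Section~\ref{sec:conc} some final
comments.

\section{Preliminaries}
\label{sec:prelim}

Throughout, a time scale is a closed unbounded subset of
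$\RR_+:=[0,+\infty[$ that contains $0$. Any other initial time is moved to $0$
by a translation. We write $\sigma$ and $\rho$ for the forward and backward
jump operators and $\mu(t)=\sigma(t)-t$ for the graininess. If $\mu(t)>0$, we
say that there is a \emph{gap} of length $\mu(t)$ at $t$. The name of the time
scale is added as an index when needed. For the basic theory see \cite{BP1,BP2}.

The delta measure $\omega$ of $\TT$ is the Lebesgue measure $|\cdot|$ on $\TT$
plus a mass $\mu(t)$ at each right-scattered point $t$. The integral
$\int_s^t f\,\Delta\tau$ is taken with respect to $\omega$ over $[s,t[$, a set
of measure $t-s$. The spaces $L^p$ refer to $\omega$, and we put
$X:=L^1+L^\infty$. The equation $z^\Delta=f$ means that $f$ is locally
integrable and $z(t)=z(0)+\int_0^t f\,\Delta\tau$ for all $t$. By Fubini's
theorem, the product rule $(zw)^\Delta=z^\Delta w+z^\sigma w^\Delta$ holds in
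this sense.

For $\lambda\in\mathbb{C}$ and $s\le t$ in $\TT$, let
\[
e_\lambda(t,s):=\exp\bigl(\lambda\,|\TT\cap[s,t]|\bigr)
\prod_{s\le\tau<t}\bigl(1+\lambda\mu(\tau)\bigr).
\]
As a function of $t\ge s$, it solves $w^\Delta=\lambda w$, $w(s)=1$. If no factor
vanishes, we put $E_\lambda(t):=1/e_\lambda(t,0)$, and then
$E_\lambda^\Delta=-\lambda E_\lambda^\sigma$. For $\lambda>0$ we have
\begin{equation}
\label{eq:E}
e^{-\lambda t}\le E_\lambda(t)\le\frac{1}{1+\lambda t},
\qquad
\int_0^\infty E_\lambda^\sigma\,\Delta t=\frac1\lambda .
\end{equation}
The Laplace transform of $f$ is
$\widehat f(\lambda):=\int_0^\infty fE_\lambda^\sigma\,\Delta t$. It converges
absolutely for $f\in X$ and $\lambda>0$.

Let $\eta_\tau$ be independent exponential random variables of mean one, one for
each gap, and set
\begin{equation}
\label{eq:Y}
Y_t:=|\TT\cap[0,t]|+\sum_{\tau<t}\mu(\tau)\eta_\tau .
\end{equation}
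Then $Y_t$ is nondecreasing in $t$, its mean is $t$, and
$\mathbf{E}\,e^{-\lambda Y_t}=E_\lambda(t)$ for $\lambda>0$.

\begin{definition}
Let $r\in\NN$ and $\alpha\in\RR^r$. A function $z=(z_0,\ldots,z_{r-1})$ on $\TT$
with $z(0)=\alpha$ is a \emph{shifted path} of order $r$, with \emph{jet}
$u=(u_0,\ldots,u_r)$, if
\[
u_i=z_i^\sigma,\qquad z_i^\Delta=u_{i+1},\qquad i=0,\ldots,r-1 .
\]
It is a \emph{plain path} with jet $u$ if instead $u_i=z_i$ and
$z_i^\Delta=u_{i+1}$. Jets that agree almost everywhere are identified.
\end{definition}

\begin{definition}
Let $\mathcal{L}_r$ be the set of concave $C^1$ functions $L:\RR^{r+1}\to\RR$
such that $L(0)=0$ and $L(u)<0$ for $u\ne0$. For $L\in\mathcal{L}_r$, consider
the problem
\begin{equation}
\label{problem}
\int_0^{+\infty}L(u(t))\,\Delta t\longrightarrow\max,\qquad z(0)=\alpha .
\end{equation}
We denote by $V_\TT(L,\alpha)$ the supremum over shifted paths, and by
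$U_\TT(L,\alpha)$ the supremum over plain paths. The \emph{loss} of a path is
$\int_0^\infty\ell(u)\,\Delta t$, where $\ell:=-L$.
\end{definition}

By convexity, $\ell(u)\ge c|u|$ for $|u|\ge1$, with some $c>0$. Hence the jet of
a path of finite loss has all its components in $X$. The partial integrals in
\eqref{problem} are monotone, so when the supremum is finite, the weak
maximizers of Brock are exactly the paths that attain it.

\begin{remark}
\label{rem:MT}
Plain jets have the form $(x,x^\Delta,\ldots,x^{\Delta^r})$, and shifted jets of
order one have the form $(x^\sigma,x^\Delta)$. Call $\TT$ \emph{affine}, of slope
$a_1$, if $\sigma(t)=a_1t+a_0$. For $r\ge2$ this is condition $(H)$ of \cite{MT}.
In that case $f^{\sigma\Delta}=a_1f^{\Delta\sigma}$, and a function $x$ that is
admissible in \cite{MT} gives the shifted path and jet
\[
z_i=a_1^{i(i+1)/2}\,x^{\sigma^{r-1-i}\Delta^i},\qquad
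u_i=a_1^{i(i-1)/2}\,x^{\sigma^{r-i}\Delta^i}.
\]
The vector $z(0)$ is an invertible linear function of
$(x^{\Delta^i}(0))_{i<r}$. So the shifted problem \eqref{problem} is the problem
of \cite{MT}, posed for absolutely continuous paths, after a linear change of
the initial data and a rescaling of the variables of $L$. The scaling factors
are those that remove $a_1$ from the Euler--Lagrange equation of \cite{MT}.
When the time scale varies, we keep $L$ and $z(0)$ fixed.
\end{remark}

\section{Main Results}
\label{sec:main}

\begin{theorem}[Comparison of time scales]
\label{thm:main}
For any two time scales $\TT$ and $\Sc$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V_\TT(L,\alpha)\le V_\Sc(L,\alpha)$ for all $r\in\NN$,
$L\in\mathcal{L}_r$ and $\alpha\in\RR^r$.
\item[(b)] $U_\TT(L,\alpha)\ge U_\Sc(L,\alpha)$ for all $r\in\NN$,
$L\in\mathcal{L}_r$ and $\alpha\in\RR^r$.
\item[(c)] For all finite families of numbers $c_j\in\RR$ and $\lambda_j>0$,
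\[
\sup_{s\in\Sc}\Bigl|\sum_j c_jE^\Sc_{\lambda_j}(s)\Bigr|
\le\sup_{t\in\TT}\Bigl|\sum_j c_jE^\TT_{\lambda_j}(t)\Bigr| .
\]
\item[(d)] For each $s\in\Sc$ there is a probability measure $K_s$ on $\TT$ such
that
\[
E_\lambda^\Sc(s)=\int_\TT E_\lambda^\TT(t)\,K_s(dt)\qquad\text{for all }\lambda>0 .
\]
\end{enumerate}
Write $\TT\preceq\Sc$ when these conditions hold. Then $\preceq$ is a partial
order, and $\RR_+$ is its least element.
\end{theorem}

For $h\ge0$, put $\Lambda_\TT(h):=\omega_\TT\{t:\mu(t)=h\}$. Thus
$\Lambda_\TT(0)=|\TT|$, and for $h>0$ the number of gaps of length $h$ is
$\Lambda_\TT(h)/h$.

\begin{theorem}[Counting gaps]
\label{thm:gaps}
Suppose that $\TT$ and $\Sc$ have nondecreasing graininess, and let
$\mu^*:=\sup\mu_\TT\in[0,+\infty]$. Then $\TT\preceq\Sc$ if and only if
\begin{equation}
\label{eq:count}
\Lambda_\Sc(h)\le\Lambda_\TT(h)\qquad\text{whenever }0\le h<\mu^* .
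\end{equation}
\end{theorem}

\begin{theorem}[Affine time scales]
\label{thm:affine}
Let $\TT$ and $\Sc$ be affine. Then $\TT\preceq\Sc$ if and only if one of the
following holds:
\begin{enumerate}
\item $\TT$ has constant graininess $h\ge0$, and $\mu_\Sc(0)\ge h$;
\item both slopes exceed one, and every gap length of $\Sc$ is a gap length of
$\TT$.
\end{enumerate}
If neither holds, then for every $r\in\NN$ there are a negative definite
quadratic form $L\in\mathcal{L}_r$ and $\alpha\in\RR^r$ such that
$V_\TT(L,\alpha)>V_\Sc(L,\alpha)$.
\end{theorem}

\begin{theorem}[No finite order suffices]
\label{thm:order}
For every $r\in\NN$ there is a time scale $\Sc$ of isolated points, all but six
of whose gaps have length one, with the following property. The inequality
$V_{\NN_0}(L,\alpha)\le V_\Sc(L,\alpha)$ holds for all
$L\in\mathcal{L}_1\cup\dots\cup\mathcal{L}_r$ and all initial data, but it fails
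for some problem \eqref{problem} of higher order.
\end{theorem}

Before the proofs we establish a uniqueness result (Lemma~\ref{lem:unique}), a
weak description of paths (Lemma~\ref{lem:weak}), and a way of moving paths from
one time scale to another (Lemma~\ref{lem:transfer}).

\subsection{Fundamental Lemmas}
\label{sec:lemmas}

A Lerch theorem for functions on time scales is given by Karpuz \cite{Karpuz}.
We need a version for measures, and prove it directly.

\begin{lemma}
\label{lem:unique}
Let $\kappa$ be a real Radon measure on $\TT$ with $\int E_1\,d|\kappa|<\infty$.
If $\int E_\lambda\,d\kappa=0$ for all $\lambda\ge1$, then $\kappa=0$. In
particular:
\begin{enumerate}
\item the functions $E_\lambda$, $\lambda>0$, span a dense subspace of $C_0(\TT)$;
\item if $fE_1^\sigma\in L^1$ and $\widehat f(\lambda)=0$ for all $\lambda\ge1$,
then $f=0$ almost everywhere.
\end{enumerate}
\end{lemma}

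\begin{proof}
For $\operatorname{Re}\lambda\ge1$ we have $|e_\lambda|\ge e_1$. So
$\int E_\lambda\,d\kappa$ is continuous on this half-plane and holomorphic in its
interior, and therefore vanishes on it. Fix $t\in\TT$ and consider the entire
function
\[
G(\lambda):=\int_{[0,t]}e_\lambda(t,\tau)\,\kappa(d\tau).
\]
Multiplying $\int E_\lambda\,d\kappa=0$ by $e_\lambda(t,0)$, we get
\[
G(\lambda)=-\int_{]t,\infty[}\frac{\kappa(d\tau)}{e_\lambda(\tau,t)},
\qquad\operatorname{Re}\lambda\ge1 .
\]
Hence $G$ is bounded on that half-plane, and $G(\lambda)\to0$ as
$\lambda\to+\infty$. For $\operatorname{Re}\lambda\le1$ and any $\varepsilon>0$,
\[
|G(\lambda)|\le|\kappa|([0,t])\,e^{t}\prod_{\tau<t}(1+|\lambda|\mu(\tau))
\le C_\varepsilon e^{\varepsilon|\lambda|},
\]
because $\sum_{\tau<t}\mu(\tau)\le t$. By the Phragm\'en--Lindel\"of theorem
\cite[\S5.62]{Titchmarsh}, a holomorphic function with this growth in a
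half-plane is bounded there if it is bounded on the boundary line. Liouville's
theorem now gives $G\equiv0$. Thus $\kappa([0,t])=G(0)=0$ for all $t$, and
$\kappa=0$.

Assertion 1 follows from the Hahn--Banach and Riesz theorems. For assertion 2,
let $\kappa$ be the image of $f\omega$ under $\sigma$. Then
$\int_0^tf\,\Delta\tau=\kappa([0,t])=0$ for all $t$.
\end{proof}

Let $\mathcal{W}$ be the set of functions $w$ such that $w$ and $w^\Delta$ belong
to $L^1\cap L^\infty$.

\begin{lemma}
\label{lem:weak}
Let $f,g\in X$, $\alpha\in\RR$, and $z(t):=\alpha+\int_0^tf\,\Delta\tau$.
\begin{enumerate}
\item We have $g=z$ almost everywhere if and only if
$\lambda\widehat g(\lambda)=\alpha+\widehat f(\lambda)$ for all $\lambda>0$.
\item We have $g=z^\sigma$ almost everywhere if and only if
\begin{equation}
\label{eq:weak}
\int_0^\infty\bigl(fw+gw^\Delta\bigr)\Delta t=-\alpha w(0)
\qquad\text{for all }w\in\mathcal{W}.
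\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The integral of $\lambda E_\lambda^\sigma$ over $]\tau,\infty[$ is
$E_\lambda^\sigma(\tau)$. By Fubini's theorem, $\widehat z$ converges absolutely
and $\lambda\widehat z=\alpha+\widehat f$. Assertion 1 follows from
Lemma~\ref{lem:unique}.

Suppose that $g=z^\sigma$. We first show that $z$ is bounded. There is $C$ such
that $\int_I(|f|+|g|)\,d\omega\le C(1+\omega(I))$ for all Borel sets $I$. Given
$t\in\TT$ with $t\ge1$, let $t'$ be the last point of $\TT$ in $[0,t-1]$. For
$\tau\in[t',t[$ we have $t-1\le\sigma(\tau)\le t$, so
$|z(t)|\le|z^\sigma(\tau)|+2C$. Averaging over $[t',t[$, whose measure is at
least one, gives $|z(t)|\le4C$. Next, every $w\in\mathcal{W}$ has a limit at
infinity, and this limit is zero. Integrating $(zw)^\Delta=fw+gw^\Delta$ now
gives \eqref{eq:weak}.

Conversely, assume \eqref{eq:weak}. Let $\phi$ be bounded with bounded support,
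and put $w(t):=-\int_t^\infty\phi\,\Delta\tau$. Then $w\in\mathcal{W}$, and the
product rule gives $\int_0^\infty(fw+z^\sigma\phi)\,\Delta t=-\alpha w(0)$.
Hence $\int_0^\infty(g-z^\sigma)\phi\,\Delta t=0$ for all such $\phi$.
\end{proof}

\begin{lemma}[Transfer of paths]
\label{lem:transfer}
Assume condition (d) of Theorem~\ref{thm:main}. There are Markov kernels $P$,
taking functions on $\TT$ to functions on $\Sc$, and $Q$, acting in the opposite
direction, with the following properties.
\begin{enumerate}
\item They preserve delta integrals and are adjoint to each other. Moreover,
$\widehat{Qg}=\widehat g$ for $g\in X_\Sc$.
\item If $u$ is the jet of a plain path on $\Sc$, with components in $X$, then
$Qu$ is the jet of a plain path on $\TT$ with the same initial data.
\item If $u$ is the jet of a shifted path on $\TT$, with components in $X$, then
$Pu$ is the jet of a shifted path on $\Sc$ with the same initial data.
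\end{enumerate}
\end{lemma}

\begin{proof}
By the density statement of Lemma~\ref{lem:unique}, the function
$s\mapsto\int\phi\,dK_s$ is continuous for each $\phi\in C_0(\TT)$. So $K$ is a
Borel kernel.

On either time scale, let $\nu$ be the image of $\omega$ under $\sigma$. We have
$\rho(\sigma(t))=t$ except at the left-scattered right-dense points, which form
a countable $\omega$-null set. Consequently $\rho$ maps $\nu$ to $\omega$, and
$\sigma(\rho(t))=t$ for $\nu$-almost all $t$. By (d) and \eqref{eq:E}, the
measures $\int K_s\,\nu_\Sc(ds)$ and $\nu_\TT$ both give $E^\TT_\lambda$ the
integral $1/\lambda$. Lemma~\ref{lem:unique} shows that they are equal. Define
\[
Pf(s):=\int_\TT f(\rho(t))\,K_{\sigma(s)}(dt).
\]
It follows that $\int Pf\,d\omega_\Sc=\int f\,d\omega_\TT$ for $f\ge0$, and that
$P\bigl((E_\lambda^\TT)^\sigma\bigr)=(E_\lambda^\Sc)^\sigma$ almost everywhere.

The measure $\omega_\Sc(ds)P(s,dt)$ has the $\sigma$-finite marginals
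$\omega_\Sc$ and $\omega_\TT$. Disintegrating it with respect to $\omega_\TT$
gives a Markov kernel $Q$ such that
\[
\int_\Sc g\,Pf\,d\omega_\Sc=\int_\TT f\,Qg\,d\omega_\TT .
\]
This holds for nonnegative functions, and also when one function is in $X$ and
the other in $L^1\cap L^\infty$. Both kernels are contractions on $L^1$ and on
$L^\infty$. Taking $f=(E^\TT_\lambda)^\sigma$ completes the proof of assertion 1.

Since $Q$ preserves Laplace transforms, assertion 2 follows from part 1 of
Lemma~\ref{lem:weak}, applied to each pair $g=u_i$, $f=u_{i+1}$.

In particular, if $w\in\mathcal{W}_\Sc$, then $Qw$ agrees almost everywhere with
a function $\tilde w\in\mathcal{W}_\TT$ such that $\tilde w(0)=w(0)$ and
$\tilde w^\Delta=Q(w^\Delta)$. For a shifted jet $u$ on $\TT$ we therefore have
\[
\int_\Sc\bigl(w\,Pu_{i+1}+w^\Delta Pu_i\bigr)d\omega_\Sc
=\int_\TT\bigl(u_{i+1}\tilde w+u_i\tilde w^\Delta\bigr)d\omega_\TT
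=-\alpha_iw(0).
\]
Part 2 of Lemma~\ref{lem:weak} gives assertion 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:p1}

\emph{(d) implies (a) and (b).} Let $u$ be the jet of a shifted path of finite
loss on $\TT$. By Lemma~\ref{lem:transfer}, $Pu$ is the jet of a shifted path on
$\Sc$ with the same initial data. By Jensen's inequality,
\[
\int_\Sc\ell(Pu)\,d\omega_\Sc\le\int_\Sc P(\ell(u))\,d\omega_\Sc
=\int_\TT\ell(u)\,d\omega_\TT .
\]
This proves (a). The same argument with $Q$ proves (b).

\medskip
\emph{(c) implies (d).} Fix $s\in\Sc$. By (c), the rule
$\sum c_jE^\TT_{\lambda_j}\mapsto\sum c_jE^\Sc_{\lambda_j}(s)$ defines a linear
functional of norm at most one on a subspace of $C_0(\TT)$. It is represented by
a signed measure $K_s$ of total variation at most one. Letting $\lambda\to0$ and
using \eqref{eq:E}, we get $K_s(\TT)=1$. So $K_s$ is a probability measure.

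\medskip
For the two remaining implications, fix distinct $\lambda_1,\ldots,\lambda_r>0$
and real $c_1,\ldots,c_r$. Put $g_\TT:=\sum c_jE^\TT_{\lambda_j}$, and define
$g_\Sc$ in the same way. It is enough to prove that
\begin{equation}
\label{eq:Lp}
\|g_\Sc^\sigma\|_p\le\|g_\TT^\sigma\|_p,\qquad2\le p<\infty .
\end{equation}
Indeed, both functions lie in $L^1\cap L^\infty$, so \eqref{eq:Lp} extends to
$p=\infty$. Every positive point of a time scale is in the support of the image
of $\omega$ under $\sigma$. Hence $\sup|g|=\max\{|g(0)|,\|g^\sigma\|_\infty\}$
for continuous $g$. Since $g_\Sc(0)=g_\TT(0)$, we obtain (c).

For a polynomial $\phi(\xi)=\sum\phi_i\xi^i$ and a vector $u$, we write
$\phi[u]:=\sum\phi_iu_i$.

\medskip
\emph{(a) implies \eqref{eq:Lp}.} Let $\chi(\xi):=\prod_j(\xi+\lambda_j)$ and
$\chi_j(\xi):=\chi(\xi)/(\xi+\lambda_j)$. On $\TT$, the functions
\[
z_i:=\sum_j\frac{c_j}{\chi_j(-\lambda_j)}(-\lambda_j)^iE^\TT_{\lambda_j},
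\qquad i=0,\ldots,r-1,
\]
form a shifted path. Its jet lies in $L^p$ and satisfies $\chi[u]=0$ and
$\sum_j\chi_j[u]=g_\TT^\sigma$. Its initial vector $\alpha$ satisfies
$\chi_j[\alpha]=c_j$. For $n\in\NN$, let
\[
\ell_n(u):=\Bigl|\sum_j\chi_j[u]\Bigr|^p+n\,|\chi[u]|^p+\frac1n|u|^p .
\]
Then $-\ell_n\in\mathcal{L}_r$. By (a), there are shifted paths $z^n$ on $\Sc$,
with initial vector $\alpha$ and jets $u^n$, such that
\begin{equation}
\label{eq:pen}
\int_\Sc\ell_n(u^n)\,d\omega_\Sc\le\|g_\TT^\sigma\|_p^p+O(1/n).
\end{equation}
In particular, $f_n:=\chi[u^n]$ tends to zero in $L^p$. The function
$y:=\chi_j[z^n]$ satisfies $y^\Delta+\lambda_jy^\sigma=f_n$ and $y(0)=c_j$, so
\[
y(s)=E^\Sc_{\lambda_j}(s)
\Bigl(c_j+\int_0^se_{\lambda_j}(\tau,0)f_n(\tau)\,\Delta\tau\Bigr).
\]
Thus $\sum_j\chi_j[u^n]\to g_\Sc^\sigma$ almost everywhere. Fatou's lemma and
\eqref{eq:pen} give \eqref{eq:Lp}.

\medskip
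\emph{(b) implies \eqref{eq:Lp}.} Let $\psi(\xi):=\prod_j(\lambda_j-\xi)$ and
$\psi_j(\xi):=\psi(\xi)/(\lambda_j-\xi)$. Consider a plain path on any time
scale, with jet in $X$. The function $y:=\psi_j[z]$ satisfies
$\lambda_jy-y^\Delta=\psi[u]$. By Lemma~\ref{lem:weak}, the Laplace transform of
$\psi[u]$ at $\lambda_j$ is $y(0)=\psi_j[\alpha]$. Hence
\begin{equation}
\label{eq:inv}
\int_0^\infty\psi[u]\,g^\sigma\,\Delta t=\sum_jc_j\psi_j[\alpha],
\end{equation}
and the right-hand side depends only on the initial vector.

Let $f$ be a bounded function on $\Sc$ with bounded support. The function
\[
J_\lambda f(s):=e_\lambda(s,0)\int_s^\infty fE_\lambda^\sigma\,\Delta\tau
\]
is again bounded with bounded support, and
$\lambda J_\lambda f-(J_\lambda f)^\Delta=f$. So
$z_0:=J_{\lambda_1}\cdots J_{\lambda_r}f$ generates a plain path on $\Sc$ with
$\psi[u]=f$, whose jet is bounded and has bounded support.

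Let $p'$ be the exponent conjugate to $p$, and apply (b) with
$\ell(u)=|\psi[u]|^{p'}+\varepsilon|u|^{p'}$. We obtain a plain path on $\TT$
with the same initial vector, whose jet $\tilde u$ lies in $X$ and satisfies
$\|\psi[\tilde u]\|_{p'}^{p'}\le\|f\|_{p'}^{p'}+O(\varepsilon)$. We use
\eqref{eq:inv} on both time scales, apply H\"older's inequality, and let
$\varepsilon\to0$. The result is
\[
\Bigl|\int_\Sc f\,g_\Sc^\sigma\,d\omega_\Sc\Bigr|
\le\|f\|_{p'}\,\|g_\TT^\sigma\|_p .
\]
Such functions $f$ are dense in $L^{p'}$, so \eqref{eq:Lp} follows.

\medskip
\emph{The order.} Reflexivity and transitivity are clear from (c). Suppose that
$\TT\preceq\Sc\preceq\TT$, with kernels $K$ and $K'$, and let $s\in\Sc$. By
Lemma~\ref{lem:unique}, $\int K'_t\,K_s(dt)$ is the unit mass at $s$. So $K'_t$
is the unit mass at $s$ for some $t\in\TT$. Then
$E_\lambda^\TT(t)=E_\lambda^\Sc(s)$ for all $\lambda>0$, and \eqref{eq:E} with
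$\lambda\to0$ gives $t=s$. Hence $\Sc\subseteq\TT$, and $\Sc=\TT$ by symmetry.

Finally, for $\TT=\RR_+$ we have $E_\lambda^\TT(t)=e^{-\lambda t}$. So (d) holds
with $K_s$ equal to the law of the variable $Y^\Sc_s$ in \eqref{eq:Y}. \qed

\subsection{Proofs of Theorems~\ref{thm:gaps} and \ref{thm:affine}}
\label{sec:p2}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
When the graininess is nondecreasing, the set $\{\mu=0\}$ is an initial real
interval of length $\Lambda(0)$, possibly empty.

\emph{Sufficiency.} Call a function of $\lambda>0$ a \emph{mixture} over
$I\subseteq\TT$ if it equals $\int E_\lambda^\TT\,d\kappa$ for some probability
measure $\kappa$ on $I$. Fix $s\in\Sc$ and let $c:=|\Sc\cap[0,s]|$. The function
$\lambda\mapsto E_\lambda^\Sc(s)$ is a pointwise limit of finite products
\begin{equation}
\label{eq:prod}
e^{-c\lambda}\prod_{j=1}^k\frac1{1+b_j\lambda},\qquad0<b_1\le\dots\le b_k,
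\end{equation}
where the $b_j$ are the lengths of distinct gaps of $\Sc$. If all these products
are mixtures, then (c) follows by passing to the limit.

We have $c\le\Lambda_\TT(0)$: this is trivial if $\mu^*=0$, and follows from
\eqref{eq:count} otherwise. So $c\in\TT$ and $e^{-c\lambda}=E_\lambda^\TT(c)$.
Let $b_1,\ldots,b_l$ be the lengths that are smaller than $\mu^*$. By
\eqref{eq:count} and monotonicity, there are points $c\le\tau_1<\dots<\tau_l$ of
$\TT$ with $\mu_\TT(\tau_j)=b_j$.

For $b>0$ and $t\le T$ in $\TT$, put $w:=e_{-1/b}(\cdot,t)$. Integrating
$(wE_\lambda)^\Delta=-(b^{-1}+\lambda)wE_\lambda^\sigma$ gives
\begin{equation}
\label{eq:step}
\frac{E_\lambda(t)-w(T)E_\lambda(T)}{1+b\lambda}
=\frac1b\int_t^Tw\,E_\lambda^\sigma\,\Delta\tau .
\end{equation}
Take $b=b_j$ with $j\le l$, $t\le\tau_j$ and $T=\sigma(\tau_j)$. Then $w\ge0$ on
$[t,T]$ and $w(T)=0$. So $E_\lambda(t)/(1+b_j\lambda)$ is a mixture over
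$[0,\sigma(\tau_j)]$; the total mass is one, as we see by letting $\lambda\to0$.
Hence division by $1+b_j\lambda$ takes mixtures over $[0,\tau_j]$ to mixtures
over $[0,\sigma(\tau_j)]$. Since $\sigma(\tau_j)\le\tau_{j+1}$, induction deals
with the first $l$ factors of the product in \eqref{eq:prod}.

If $b\ge\mu^*$, then $0\le w\le1$ everywhere, and we may let $T\to\infty$ in
\eqref{eq:step}. So division by $1+b\lambda$ takes mixtures over $\TT$ to
mixtures over $\TT$. This deals with the remaining factors.

\emph{Necessity.} By (d) and uniqueness for the ordinary Laplace transform, the
law of $Y_s^\Sc$ is the $K_s$-average of the laws of the variables $Y_t^\TT$.
For $\theta>0$, let $M_t(\theta):=\mathbf{E}\,e^{\theta Y_t}$. This equals
$1/e_{-\theta}(t,0)$ if $\theta\mu<1$ on $[0,t[$, and is infinite otherwise.

Fix $h\in[0,\mu^*[$ and put $t_h:=\inf\{t\in\TT:\mu(t)>h\}$. Take $s\in\Sc$ such
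that $\mu_\Sc\le h$ on $[0,s[$. Then
\[
\int_\TT M_t^\TT(\theta)\,K_s(dt)=M_s^\Sc(\theta)<\infty
\qquad\text{whenever }\theta h<1 .
\]
If $t>t_h$, then $M^\TT_t(\theta)=\infty$ for some rational $\theta$ with
$\theta h<1$. So $K_s$ is concentrated on $[0,t_h]$. Consequently
$M_s^\Sc\le M^\TT_{t_h}$ and, comparing means, $s\le t_h$.

For $h=0$, the inequality $s\le t_h$ gives $\Lambda_\Sc(0)\le\Lambda_\TT(0)$. For
$h>0$, compare the orders of the poles of $M_s^\Sc$ and $M_{t_h}^\TT$ as
$\theta\uparrow1/h$. We find that $\Sc$ has at most $\Lambda_\TT(h)/h$ gaps of
length $h$ before $s$. Since $\mu_\Sc$ is nondecreasing, $s$ may be the right
endpoint of any gap of length $h$. This proves \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
An affine time scale has $\mu(t)=(a_1-1)t+a_0$, with $a_1\ge1$ and $a_0\ge0$. If
$a_1=1$, the graininess is constant and $\Lambda(a_0)=\infty$. If $a_1>1$, then
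$\Lambda(0)=0$, the graininess is unbounded, and no gap length is repeated. The
equivalence is thus a special case of Theorem~\ref{thm:gaps}.

Suppose that neither condition holds. We first take $r=1$ and $\alpha=1$. By
\eqref{eq:weak}, every shifted path of finite loss on $\Sc$ satisfies
\begin{equation}
\label{eq:test}
\int_\Sc\bigl(u_1w+u_0w^\Delta\bigr)\,d\omega_\Sc=-1
\qquad\text{if }w\in\mathcal{W}_\Sc\text{ and }w(0)=1 .
\end{equation}

\emph{Case 1: $\TT$ has constant graininess $h>\mu_\Sc(0)$.} Choose $s\in\Sc$
with $0<s<h$, and $M>0$ with $s+1/(Ms)<h$. Let $\ell:=Mu_0^2+u_1^2$. On $\TT$,
the path that jumps to zero in one step has loss $1/h$. On $\Sc$, use
\eqref{eq:test} with $w(t)=\max\{1-t/s,0\}$. By the Cauchy--Schwarz inequality,
every path has loss at least $(s+1/(Ms))^{-1}>1/h$.

\emph{Case 2: $\TT$ has slope $q>1$.} We can choose $b>0$, not a gap length of
$\TT$, such that either $b$ is a gap length of $\Sc$, or $\Sc$ has constant
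graininess smaller than $b$. On $\Sc$, the function $w:=e_{-1/b}(\cdot,0)$ then
vanishes eventually or decays exponentially, so $w\in\mathcal{W}_\Sc$. Let
\[
\ell:=(u_1-u_0/b)^2+\varepsilon u_0^2 .
\]
By \eqref{eq:test}, every path on $\Sc$ has loss at least $\|w\|_2^{-2}$. On
$\TT$, the path $z_0:=E_{-1/b}$ is well defined and has $u_1=u_0/b$. Its loss is
$\varepsilon\sum_t\mu(t)z_0(\sigma(t))^2$. The series converges, since $z_0$ is
locally bounded and the ratio of the term at $t$ to the preceding one is
$q(1-\mu(t)/b)^{-2}$, which tends to zero. So $V_\TT>V_\Sc$ for small
$\varepsilon$.

\emph{Raising the order.} Suppose that a positive definite form $\ell$ and a
vector $\alpha$ give $V_\TT>V_\Sc$ at order $r$. Define $\tilde\alpha$ by
$\tilde\alpha_0=0$ and $\tilde\alpha_i+\tilde\alpha_{i+1}=\alpha_i$, and consider
the positive definite form
\[
\tilde\ell(\tilde u):=
\ell(\tilde u_0+\tilde u_1,\ldots,\tilde u_r+\tilde u_{r+1})+\delta\tilde u_0^2,
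\qquad\delta>0 .
\]
On any time scale, $z_i=\tilde z_i+\tilde z_{i+1}$ defines a bijection from the
shifted paths of order $r+1$ with initial vector $\tilde\alpha$ onto those of
order $r$ with initial vector $\alpha$. The inverse is found by solving
$\tilde z_0^\Delta+\tilde z_0^\sigma=u_0$ with $\tilde z_0(0)=0$. Multiply this
equation by $\tilde z_0^\sigma$, use
$2\tilde z_0^\sigma\tilde z_0^\Delta\ge(\tilde z_0^2)^\Delta$, and integrate.
This gives $\|\tilde u_0\|_2\le\|u_0\|_2$. So the new loss lies between the old
one and $1+C\delta$ times the old one, where $C$ depends only on $\ell$. The
strict inequality therefore persists for small $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
\label{sec:p3}

We construct $\Sc$ so that the only candidate for the kernel in (d) has a few
small negative entries. We then show that, for each single path of order at most
$r$, these entries can be removed. Put
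\[
k:=2r+1,\qquad R:=(k+1)^8,\qquad m_0:=R+5 .
\]

\emph{Step 1: the signed kernel.} Let $\Sc=\{0=s_0<s_1<\cdots\}$, with gaps
$d_m:=s_m-s_{m-1}=1/(1-b_m)$, where $|b_m|\le1/2$. Put $\zeta:=1/(1+\lambda)$.
Then $E_\lambda^{\NN_0}(n)=\zeta^n$ and
\begin{equation}
\label{eq:K}
E_\lambda^\Sc(s_m)=\prod_{j=1}^m\frac{(1-b_j)\zeta}{1-b_j\zeta}
=:\sum_{n\ge0}K(m,n)\zeta^n .
\end{equation}
By (d), $\NN_0\preceq\Sc$ if and only if all $K(m,n)$ are nonnegative. The rows
of $K$ are absolutely summable, row $0$ is $(1,0,0,\ldots)$, and $K(m,n)=0$ for
$n<m$. Define matrices $A$ and $B$, each with row $0$ equal to zero, by
\[
(Ay)(m):=\frac{y(m)-y(m-1)}{d_m},\qquad(Bx)(n):=x(n)-x(n-1),\qquad m,n\ge1 .
\]
We have
\begin{equation}
\label{eq:Kprop}
\sum_nK(m,n)=1,\qquad AK=KB,\qquad\sum_{m\ge1}d_mK(m,n)=1\quad(n\ge1).
\end{equation}
The first identity is \eqref{eq:K} at $\zeta=1$. The other two follow by
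comparing coefficients in
$d_mE_\lambda(s_m)=\frac{\zeta}{1-\zeta}\bigl(E_\lambda(s_{m-1})-E_\lambda(s_m)\bigr)$
and in the sum of these equations over $m$.

\medskip
\emph{Step 2: choice of the gaps.} For $0<\beta\le1/2$ and $0\le\theta\le1/2$,
take
\[
b_1=\tfrac12,\qquad b_2=b_3=\beta,\qquad b_4=b_{m_0}=-\theta,\qquad
b_{m_0+1}=\theta,
\]
and $b_m=0$ for all other $m$. The Taylor coefficients of
$(1-\zeta/2)^{-1}(1+\theta\zeta)^{-1}$ are nonnegative, and they are positive if
$\theta<1/2$. Those of $(1-\theta^2\zeta^2)^{-1}$ are nonnegative. Hence
\begin{equation}
\label{eq:pos}
K(m,n)>0\qquad\text{if }\theta<\tfrac12,\quad n\ge m\ge1,\quad m\ne m_0 .
\end{equation}
In the remaining row, $K(m_0,m_0+j)$ is a positive multiple of $h_j$, where
\[
\sum_{j\ge0}h_j\zeta^j=\frac1{(1-\zeta/2)(1-\beta\zeta)^2(1+\theta\zeta)^2}.
\]
If $\beta=1/2$, all $h_j$ are positive for every $\theta\in[0,1/2]$. By
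compactness, we can fix $\beta<1/2$ such that $h_j>0$ for all $j\le2R$ and all
$\theta\in[0,1/2]$.

For $\theta=0$, all $h_j$ are positive. For $\theta=1/2$, the double pole at $-2$
dominates, so some $h_j$ is negative. Let $\theta_*$ be the infimum of those
$\theta$ for which some $h_j$ is negative. By continuity, $\theta_*<1/2$. As
$j\to\infty$,
\[
2^jh_j\to(1-2\beta)^{-2}(1+2\theta)^{-2}>0,
\]
uniformly for $\theta$ in compact subsets of $[0,1/2[$. It follows that
$\theta_*>0$, that all $h_j$ are nonnegative at $\theta_*$, and that
\[
F:=\{m_0+j:\ h_j=0\text{ at }\theta=\theta_*\}
\]
is finite and nonempty. Moreover, for $\theta$ near $\theta_*$ we have
$K(m_0,n)>0$ for all $n\ge m_0$ outside $F$. By the choice of $\beta$,
$\min F>m_0+2R$.

On the even indices, and separately on the odd ones, partial fractions give
$h_j=c\,2^{-j}+p_1(j)\beta^j+p_2(j)\theta_*^j$, with $c\ne0$ and polynomials
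$p_1,p_2$ of degree at most one. By Rolle's theorem, such an expression has at
most four real zeros. So $F$ has at most eight elements. Let
\[
\Omega:=\{(m,n):\ |m-m_0|<R,\ \operatorname{dist}(n,F)<R\}.
\]
On this finite set $n>m\ge1$. For $\theta=\theta_*$, the kernel $K$ vanishes on
$\{m_0\}\times F$ and is positive on the rest of $\Omega$.

\medskip
\emph{Step 3: the correction.} We claim that there is a constant $C$, depending
only on $r$, with the following property. For every $\theta\in[0,1/2]$ and all
real sequences $z_0,\ldots,z_{r-1}$, there is a matrix $D$ supported in $\Omega$
such that $|D(m,n)|\le C$, $D=1$ on $\{m_0\}\times F$, and
\begin{equation}
\label{eq:D}
\sum_nD(m,n)=0,\qquad(AD-DB)z_i=0\quad(i<r),\qquad\sum_{m\ge1}d_mD(m,n)=0 .
\end{equation}
By linearity, it is enough to fix $n_0\in F$ and to find such a matrix whose row
$m_0$ equals $1$ at $n_0$ and $0$ on $F\setminus\{n_0\}$.

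The eight sets $\{n_0+ja:0<|j|\le k\}$, with $a=1,k+1,\ldots,(k+1)^7$, are
pairwise disjoint and omit $n_0$. Choose $a$ so that the corresponding set misses
$F$, and put $N:=ka<R$. Since $k>2r$, there is a nonzero row vector $g$,
supported in $\{n_0+a,n_0+2a,\ldots,n_0+ka\}$, such that
\begin{equation}
\label{eq:g}
gBz_i=gB^{N+1}z_i=0,\qquad i=0,\ldots,r-1 .
\end{equation}
Normalize it so that $\max|g|=g(n_0+la)=1$ for some $l\in\{1,\ldots,k\}$. Next,
choose a column vector $v$, supported in $\{m_0-N,\ldots,m_0-1\}$, such that
\begin{equation}
\label{eq:v}
\sum_{j=1}^N(A^jv)(m_0)\,\xi^{N+1-j}=(1-\xi)^{la}-1
\end{equation}
as polynomials in $\xi$. This is a triangular system for
$v(m_0-1),\ldots,v(m_0-N)$, with diagonal entries
$(-1)^j/(d_{m_0}\cdots d_{m_0-j+1})$. Since $2/3\le d_m\le2$ and $N<R$, its
solution is bounded in terms of $r$ alone. Define
\[
D:=\sum_{j=1}^N(A^jv)\,(gB^{N+1-j}).
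\]
This matrix is supported in $\Omega$, and its entries are bounded in terms of
$r$. The first identity in \eqref{eq:D} holds because $B$ annihilates constants.
The third holds because $\sum_md_m(Ay)(m)=0$ for finitely supported $y$ with
$y(0)=0$. The second follows from \eqref{eq:g} and the telescoping identity
\[
AD-DB=(A^{N+1}v)(gB)-(Av)(gB^{N+1}).
\]
Finally, by \eqref{eq:v}, row $m_0$ of $D$ is $g\bigl((I-B)^{la}-I\bigr)$, that
is,
\[
D(m_0,n)=g(n+la)-g(n).
\]
This equals $1$ at $n_0$, and it vanishes on $F\setminus\{n_0\}$ by the choice of
$a$. The claim is proved.

\medskip
\emph{Step 4: conclusion.} Choose $\varepsilon>0$ such that, at
$\theta=\theta_*$, we have $K>C\varepsilon$ on
$\Omega\setminus(\{m_0\}\times F)$. Now fix $\theta<1/2$ for which some $h_j$ is
negative. Take it so close to $\theta_*$ that the last inequality persists, that
$K>-\varepsilon$ on $\{m_0\}\times F$, and that row $m_0$ has no negative entry
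outside $F$. This defines $\Sc$. Since $K$ has a negative entry, condition (a) of
Theorem~\ref{thm:main} fails for $\TT=\NN_0$.

Consider a shifted path on $\NN_0$ of order $r'\le r$ and of finite loss. Put
$z_{r'}:=Bz_{r'-1}$. Then $(Bz_i)(n)=z_{i+1}(n)$ for $n\ge1$ and $i<r'$, and the
loss is $\sum_{n\ge1}\ell(z_0(n),\ldots,z_{r'}(n))$. In particular, all the
sequences $z_i$ are bounded. Take $D$ from Step 3 for $z_0,\ldots,z_{r'-1}$,
completed by zero sequences if $r'<r$. By \eqref{eq:pos} and the choice of
$\theta$, the matrix $\tilde K:=K+\varepsilon D$ is nonnegative. Its row $0$ and
column $0$ are those of $K$.

Let $y_i:=\tilde Kz_i$. By \eqref{eq:Kprop} and \eqref{eq:D}, we have
$y_i(0)=z_i(0)$ and $(Ay_i)(m)=y_{i+1}(m)$ for $m\ge1$ and $i<r'$. So
$(y_0,\ldots,y_{r'-1})$ is a shifted path on $\Sc$ with the same initial data.
The row sums and the weighted column sums of $\tilde K$ are those in
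\eqref{eq:Kprop}. Jensen's inequality therefore gives
\[
\sum_{m\ge1}d_m\,\ell\bigl(y_0(m),\ldots,y_{r'}(m)\bigr)
\le\sum_{n\ge1}\ell\bigl(z_0(n),\ldots,z_{r'}(n)\bigr).
\]
Thus $V_{\NN_0}\le V_\Sc$ for all problems of order at most $r$, and the failure
of (a) occurs at a higher order. \qed

\subsection{Remarks and Corollaries}
\label{sec:cor}

On $\RR_+$, shifted and plain paths coincide. So the two problems on any time
scale enclose the continuous-time value, however large the gaps are.

\begin{corollary}
\label{cor:bracket}
For every time scale $\Sc$, every $L\in\mathcal{L}_r$ and every $\alpha\in\RR^r$,
\[
U_\Sc(L,\alpha)\le U_{\RR_+}(L,\alpha)=V_{\RR_+}(L,\alpha)\le V_\Sc(L,\alpha).
\]
Moreover, $V_{h\NN_0}(L,\alpha)$ is nondecreasing and $U_{h\NN_0}(L,\alpha)$ is
nonincreasing in $h>0$.
\end{corollary}

For geometric lattices, Theorem~\ref{thm:affine} reads as follows.

\begin{corollary}
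\label{cor:q}
For $h>0$ and $q>1$, let $\TT_{h,q}$ be the time scale with successive gaps
$h,hq,hq^2,\ldots$ Then $\TT_{h,q}\preceq\TT_{h',q'}$ if and only if $h'=hq^j$
and $q'=q^k$ for some integers $j\ge0$ and $k\ge1$.
\end{corollary}

The kernel $P$ does not depend on the Lagrangian or on the order. This allows us
to include convex constraints and discounting.

\begin{corollary}
Let $\TT\preceq\Sc$, and let $\delta\ge0$ satisfy $\delta\mu\le1$ on both time
scales. Let $L:\RR^{r+1}\to[-\infty,0]$ be concave and upper semicontinuous. Then
the supremum of
\[
\int_0^{+\infty}e_{-\delta}(t,0)\,L(u(t))\,\Delta t
\]
over shifted paths with bounded jet and given initial data is at least as large
on $\Sc$ as on $\TT$.
\end{corollary}

\begin{proof}
On each time scale, $w:=e_{-\delta}(\cdot,0)$ takes values in $[0,1]$, and
$\widehat w(\lambda)=1/(\lambda+\delta)$ by Lemma~\ref{lem:weak}.
Lemmas~\ref{lem:unique} and \ref{lem:transfer} give $Qw_\Sc=w_\TT$. If $u$ is a
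bounded shifted jet on $\TT$, then $Pu$ is one on $\Sc$, and
\[
\int_\Sc w_\Sc\,L(Pu)\,d\omega_\Sc\ge\int_\Sc w_\Sc\,P(L(u))\,d\omega_\Sc
=\int_\TT w_\TT\,L(u)\,d\omega_\TT .\qedhere
\]
\end{proof}

\begin{remark}
The kernels $P$ and $Q$ act componentwise. So $\TT\preceq\Sc$ implies (a) and (b)
for vector-valued paths as well, although scalar problems suffice to test the
order. Also, the sufficiency part of Theorem~\ref{thm:gaps} does not use the
monotonicity of $\mu_\Sc$.
\end{remark}

\section{Illustrative Examples}
\label{sec:ex}

\begin{ex}
Let $L(u_0,u_1)=-u_0^2-u_1^2$ and $\TT=h\NN_0$. By homogeneity, $V=-a\alpha^2$
and $U=-b\alpha^2$, with finite $a,b\ge0$. Optimizing over the first step gives
\[
a=\min_y\Bigl\{\frac{(y-1)^2}{h}+(h+a)y^2\Bigr\},\qquad
b=h+\min_y\Bigl\{\frac{(y-1)^2}{h}+by^2\Bigr\}.
\]
Thus $a^2+ha=1$ and $b^2-hb=1$, and
\[
V_{h\NN_0}(L,\alpha)=-\frac{\sqrt{h^2+4}-h}{2}\,\alpha^2,\qquad
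U_{h\NN_0}(L,\alpha)=-\frac{\sqrt{h^2+4}+h}{2}\,\alpha^2 .
\]
As $h$ grows, the two values move in opposite directions away from the
continuous-time value $-\alpha^2$, in agreement with
Corollary~\ref{cor:bracket}.
\end{ex}

\begin{ex}
With initial time $1$, the time scale $q^{\NN_0}$ of \cite{MT,MTq} is a translate
of $\TT_{q-1,q}$. By Corollary~\ref{cor:q}, $q^{\NN_0}\preceq p^{\NN_0}$ if and
only if
\[
p=q^k\quad\text{and}\quad1+q+\dots+q^{k-1}=q^j
\]
for some integers $k\ge1$ and $j\ge0$. Deleting every second date corresponds to
$k=2$. It never lowers $V$ exactly when $1+q$ is a power of $q$, as happens for
$q=(1+\sqrt5)/2$. If $q$ is transcendental, or if $q\ge2$, the condition forces
$p=q$.

For instance, take $q=2$, $p=4$, $\alpha=1$ and
$L=-(u_1-u_0/3)^2-\varepsilon u_0^2$. The first gap of $4^{\NN_0}$ has length
$3$, so $u_1-u_0/3=-1/3$ at the initial time for every shifted path. Hence
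$V\le-1/3$ on $4^{\NN_0}$. The time scale $2^{\NN_0}$ has no gap of length $3$,
and there $V\to0$ as $\varepsilon\to0$, by Case 2 in the proof of
Theorem~\ref{thm:affine}.
\end{ex}

\section{Concluding Remarks}
\label{sec:conc}

For autonomous concave Lagrangians with a strict maximum at the origin, the
optimal values of infinite horizon problems define a partial order on time
scales. Theorem~\ref{thm:main} identifies it with a mixture relation between
exponential functions, and shows that removing the shifts reverses it. Since the
order is antisymmetric, the optimal values of these problems determine the time
scale. When both graininess functions are nondecreasing, the comparison is
decided by counting gaps. Among the affine time scales of \cite{MT}, quadratic
shifted problems of any one fixed order already decide it. For general time
scales, Theorem~\ref{thm:order} shows that shifted problems of bounded order give
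a strictly weaker relation. We have not characterized those weaker relations.

\end{document}
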